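\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{url}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\SHOIQ}{\mathcal{SHOIQ}}
\newcommand{\RB}{\mathcal{R}}
\newcommand{\der}{\sqsubseteq^{*}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\Tile}{\mathit{Tile}_{\mathcal D}}
\renewenvironment{proof}{\par\noindent\emph{Proof.} }{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{Minimal-change updates in SROIQ$^\sigma$: loop-free verification is decidable for associative role boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study $\SROIQ^\sigma$, the description logic $\SROIQ$ with explicit
substitutions, when the role axioms must hold after a substitution as well as
before it. A substitution then leads to any closest model, in the sense of
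Winslett. Call a role box \emph{associative} if, in a chain that implies a
role, every subchain can be abbreviated by a role. All role boxes of $\SHOIQ$
are associative. We prove that, over associative role boxes, satisfiability is
\textsc{N2ExpTime}-complete for the \emph{existential} concepts, which describe
the counterexamples to Hoare triples of loop-free programs. Neither restriction
can be dropped. A single deletion causes undecidability over a regular role box
with two axioms, and arbitrary concepts are decidable over a role box exactly
when all its chain axioms, transitivity included, are vacuous. Finally, every
regular role box has an associative conservative extension. This gives a sound,
in general incomplete, verification procedure for loop-free programs over all
role boxes of $\SROIQ$. The results hold for finite and for arbitrary models.
\end{abstract}

\section{Introduction}\label{sec:intro}

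Description Logics (DLs) describe labelled graphs and underlie the ontology
language OWL. The logic $\SHOIQ$, behind its first version, allows role
inclusions and transitive roles. The logic $\SROIQ$ \cite{HKS}, behind OWL~2,
adds chains of roles.

Brenas, Echahed and Strecker \cite{BES} extended $\SROIQ$ with substitutions
that insert or delete an edge or a label, in order to verify graph
transformations \cite{BESHoare}. They proved the resulting logic
$\SROIQ^\sigma$ decidable. In their semantics, however, the role axioms
constrain only the initial graph. If a valve is part of an engine that is part
of a car, and we delete the fact that the valve is part of the car, then
parthood ceases to be transitive.

We ask what remains decidable when the role axioms are maintained. We use the
standard notion of minimal change \cite{Winslett}: a substitution may lead to
any model of the role axioms that obeys it and differs minimally from the
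current one. One substitution can now modify unboundedly many edges between
unnamed elements, in unboundedly many ways. We obtain the following results,
each for finite and for arbitrary models.
\begin{enumerate}
\item Over \emph{associative} role boxes, which include all those of $\SHOIQ$,
satisfiability of \emph{existential} concepts is \textsc{N2ExpTime}-complete.
So is the failure of a Hoare triple for a loop-free program
(Theorem~\ref{thm:main}, Corollary~\ref{cor:hoare}). The reason is that a
minimal change decomposes into independent choices, one for each element.
\item Without associativity, existential concepts are undecidable, already for
one deletion and a fixed regular role box (Theorem~\ref{thm:undec}).
\item Arbitrary concepts are decidable over a role box if and only if its chain
axioms are vacuous (Theorem~\ref{thm:full}).
\item Every regular role box can be made associative by adding auxiliary roles.
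This preserves its models on the old roles and loses no behaviour of any
program (Theorem~\ref{thm:completion}).
\end{enumerate}

The closest earlier work besides \cite{BES} is the action formalism of Baader
et al.\ \cite{BaaderAAAI,BaaderWSS}. It excludes transitive roles because they
make minimal change nondeterministic, and it shows that minimal change for
complex concept assertions leads to undecidability. Later formalisms let the
user control indirect effects \cite{LiuJELIA,BLL}. The updates of
\cite{LiuAIJ,Ahmetaj14,Ahmetaj25} have no indirect effects. Minimal change under
an ontology has been studied for DL-Lite \cite{KZC,BNR}, and for the assertions
of a given $\mathcal{SHI}$ ABox \cite{FS}. For a given RDFS graph, deletion from
a transitive relation is known to amount to choosing a cut \cite{GHV}. Our
problem instead quantifies over all graphs that satisfy a precondition. We know
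of no earlier decision procedure for it, even with one transitive role.
Associativity conditions were used for static reasoning by Wessel \cite{Wessel}
and, in the weaker form of stratification, by Kazakov \cite{Kazakov10}.

Sections~\ref{sec:syntax} and~\ref{sec:interp} give the syntax and the
semantics. Section~\ref{sec:dec} contains the decision procedure and
Sect.~\ref{sec:undec} the two undecidability results.
Section~\ref{sec:regular} treats regular role boxes. An example follows in
Sect.~\ref{sec:example}, and Sect.~\ref{sec:conclusion} lists what is left open.
The longer proofs are in the appendix.

\section{Syntax}\label{sec:syntax}

We use concept names, nominals, role names and individuals. Each individual $i$
has a nominal $o_i$. A \emph{role} is a role name $R$ or its inverse $R^-$,
where $R^{--}=R$. The universal role $U$ is kept apart and is not counted among
the roles. For a word $w=R_1\dots R_k$ of roles, let $w^-=R_k^-\dots R_1^-$.

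\begin{definition}[Role box]
A \textbf{role box} $\RB$ is a finite set of role inclusion axioms and role
assertions. A \textbf{role inclusion axiom} has the form $w\sqsubseteq R$, with
$w$ a non-empty word and $R$ a role name. It is a \textbf{chain axiom} if
$|w|\ge2$. We write $\der$ for the least preorder on words such that
$uwv\der uRv$ and $uw^-v\der uR^-v$ for all axioms $w\sqsubseteq R$ and all
words $u,v$. A role $S$ is \textbf{simple} if $w\der S$ implies $|w|=1$. The
\textbf{role assertions} are $Ref(R)$ and the \textbf{negative} assertions
$Irr(S)$, $Asy(S)$ and $Dis(S,S')$, with $S,S'$ simple.
\end{definition}

Transitivity and symmetry are written $RR\sqsubseteq R$ and $R^-\sqsubseteq R$.
The role boxes of $\SROIQ$ must also be \emph{regular} \cite{HKS}. The only
consequence of regularity that we need is that a finite automaton for
$\{w\mid w\der R\}$ can be computed for every role $R$ \cite{HS,Kazakov08}.
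Regularity is assumed only where it is stated.

\begin{definition}[Associative role box]\label{def:assoc}
A role box is \textbf{associative} if, whenever $uwv\der R$ for a role $R$ and a
non-empty word $w$, there is a role $D$ with $w\der D$ and $uDv\der R$.
\end{definition}

\begin{example}
Suppose that all chain axioms are transitivity axioms, as in $\SHOIQ$. If
$w\der R$ and $|w|\ge2$, then some transitive role $T$ satisfies $T\der R$ and
$A\der T$ for all letters $A$ of $w$. This $T$ can serve as $D$, so the role box
is associative.

Let $P$ stand for ``is part of'' and $L$ for ``is located in''. The role box
$\{PP\sqsubseteq P,\ LP\sqsubseteq L\}$ is associative. The role box
$\{LP\sqsubseteq L\}$ is not: $LPP\der L$, but no role abbreviates $PP$.
\end{example}

Associativity can be tested in polynomial time. It holds iff it holds for words
of length three and every axiom can be derived from the valid steps $A\der C$
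and $AB\der C$, where $A,B,C$ are roles. Indeed, the second condition makes all
derivation trees binary, and the first lets us rotate them into any shape.

\begin{definition}[Substitution]
A \textbf{substitution} $\theta$ is either $[c:=c\pm i]$ for a concept name $c$,
or a finite set of instructions $R:=R\pm(i,j)$ for role names $R$, to be
performed simultaneously.
\end{definition}

In \cite{BES} a substitution has at most one instruction. All our lower bounds
hold under that restriction.

\begin{definition}[Concepts; Existential concepts]
The \textbf{concepts} of $\SROIQ^\sigma$ are given by
\[
C::=\bot\mid c\mid o\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists R.C\mid
\exists U.C\mid\exists S.\Self\mid(\ge n\;S\;C)\mid C\theta,
\]
where $R$ is a role, $S$ is a simple role and $n$ is written in binary. Those
without substitutions are the $\SROIQ$ concepts. The \textbf{existential}
concepts are given by
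\[
\Phi::=C\mid\Phi\sqcap\Phi\mid\Phi\sqcup\Phi\mid\exists R.\Phi\mid
\exists U.\Phi\mid\Phi\theta,
\]
where $C$ is any $\SROIQ$ concept.
\end{definition}

We use $\top$, $\Rightarrow$, $\forall$ and $<$ as abbreviations. We follow
\cite{HKS} in allowing $\Self$ only on simple roles.

\section{Interpretations and models}\label{sec:interp}

Interpretations, role axioms and the constructors of $\SROIQ$ have their usual
meaning \cite{HKS}. We often identify an individual with the element that it
denotes.

A \emph{fact} over a domain $\Delta$ is an expression $R(x,y)$, with $R$ a role
and $x,y\in\Delta$. It is the same fact as $R^-(y,x)$, and it is \emph{simple}
if $R$ is. We view the role part of an interpretation as a set $I$ of facts, or
labelled edges, and write $I|_Y$ for its restriction to $Y\subseteq\Delta$. A
set of facts is \emph{closed} if it satisfies the inclusion axioms of $\RB$, and
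a \emph{model} if it satisfies all of $\RB$. The least closed superset of $F$ is
\[
\cl(F)=\{R(x,y)\mid\text{some path in $F$ from $x$ to $y$ has a label }w\der R\}.
\]
Each negative assertion concerns the simple facts on one pair of elements at a
time. A closed subset of a model is a model as soon as it contains the
\emph{required loops}, that is, the facts $R(x,x)$ with $Ref(R)\in\RB$.

\begin{definition}[Outcome]
Let $\theta$ be a role substitution, and let $\theta^+$ and $\theta^-$ be the
sets of facts that it inserts and deletes. A \textbf{$\theta$-model} is a model
that contains $\theta^+$ and is disjoint from $\theta^-$. An \textbf{outcome} of
a model $I$ under $\theta$ is a $\theta$-model $J$ over the same domain for
which the symmetric difference $I\triangle J$ is minimal under inclusion.
Concept names, nominals and individuals keep their values.

The only outcome under $[c:=c\pm i]$ adds $i$ to $c$, or removes it. In this
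case we put $\theta^+=\theta^-=\emptyset$.
\end{definition}

Equivalently, $J$ is an outcome iff it is the only $\theta$-model $K$ with
\begin{equation}\label{eq:between}
I\cap J\subseteq K\subseteq I\cup J .
\end{equation}

\begin{example}
Let $P$ be transitive and let $I=\{P(i,e),P(e,j),P(i,j)\}$, for a valve $i$, an
engine $e$ and a car $j$. Under $[P:=P-(i,j)]$ there are two outcomes,
$\{P(i,e)\}$ and $\{P(e,j)\}$. This is the nondeterminism pointed out in
\cite{BaaderWSS}.
\end{example}

\begin{definition}[Valuation; Satisfiability]
The valuation $(C\theta)^I$ is the union of the sets $C^J$, for all outcomes $J$
of $I$ under $\theta$. A concept is (\textbf{finitely}) \textbf{satisfiable}
w.r.t.\ $\RB$ if it is non-empty in some (finite) model of $\RB$.
\end{definition}

For the empty role box this agrees with \cite{BES}.

A \emph{loop-free program} $\pi$ is built from substitutions and tests by
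sequence and choice. A test succeeds if a given $\SROIQ$ concept holds at every
element. For $\SROIQ$ concepts $Pre$ and $Post$, the \emph{triple}
$\{Pre\}\,\pi\,\{Post\}$ is \emph{valid} if $Post$ holds everywhere after every
execution of $\pi$ that starts in a model where $Pre$ holds everywhere. Such
conditions can express TBoxes and ABoxes. A triple fails iff, for some branch of
$\pi$, an existential concept of the form
\begin{equation}\label{eq:branch}
\forall U.C_0\sqcap\bigl(\forall U.C_1\sqcap(\cdots(\forall U.C_m)\theta_m\cdots)\theta_2\bigr)\theta_1
\end{equation}
is satisfiable. Here $C_k$ collects the tests made after $k$ substitutions, $C_0$
also contains $Pre$, and $C_m$ also contains $\exists U.\neg Post$.

The following lemma holds for every role box.

\begin{lemma}\label{lem:basic}
Let $I$ be a model and $\theta$ a substitution.
\begin{enumerate}
\item[(a)] For every $\theta$-model $K$ over the domain of $I$ there is an
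outcome $J$ with $I\triangle J\subseteq I\triangle K$.
\item[(b)] Every outcome $J$ equals $\cl((I\cap J)\cup\theta^+)$. In particular,
a simple fact of $J\setminus I$ joins two individuals of $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider a chain of differences $I\triangle K'$ of $\theta$-models $K'$, and
let $E$ be its intersection. On any finite set of facts, $I\triangle E$ agrees
with one of the $K'$. A violation of $\RB$ or of $\theta$ involves finitely many
facts, so $I\triangle E$ is a $\theta$-model. Now apply Zorn's lemma.

(b) The closure is contained in $J$ and contains the required loops. It is thus
a $\theta$-model satisfying (\ref{eq:between}). A simple fact in it is derived
from a single edge, which lies in $\theta^+$ unless the fact is in $I$.
\end{proof}

\section{Decidability for associative role boxes}\label{sec:dec}

\begin{theorem}\label{thm:main}
Given an associative role box $\RB$ and an existential concept $\Phi$, it is
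\textsc{N2ExpTime}-complete to decide whether $\Phi$ is satisfiable w.r.t.\
$\RB$. The same holds for finite satisfiability. Both problems are already hard
for $\RB=\{S\sqsubseteq T,\ TT\sqsubseteq T\}$ and concepts of the form
(\ref{eq:branch}) in which each substitution deletes one edge.
\end{theorem}

Guessing a branch of the program gives the following.

\begin{corollary}\label{cor:hoare}
Validity of triples for loop-free programs, over finite or over arbitrary
models, is \textsc{co-N2ExpTime}-complete for associative role boxes, and in
particular for $\SHOIQ$.
\end{corollary}

We prove the upper bound by a reduction to concepts without substitutions. The
rules of \cite{BES} rely on the fact that only one edge changes, so we first
need a description of all outcomes. Throughout this section $\RB$ is
associative.

Fix a finite non-empty set $N\subseteq\Delta$ that contains the individuals of
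$\theta$. A fact is \emph{anchored} if at least one of its ends is in $N$, and
\emph{outer} otherwise.

\begin{definition}[Forced and allowed facts]
Let $H$ be a set of anchored facts. A fact $R(x,y)$ is
\begin{itemize}
\item \textbf{forced} by $H$ if there are $a\in N$ and $A(x,a),B(a,y)\in H$ with
$AB\der R$;
\item \textbf{allowed} by $H$ if, for all $a\in N$ and all roles $A,B$,
\begin{align*}
A(a,x)\in H\text{ and }AR\der B&\quad\text{imply}\quad B(a,y)\in H,\\
A(a,y)\in H\text{ and }AR^-\der B&\quad\text{imply}\quad B(a,x)\in H.
\end{align*}
\end{itemize}
The set $\ext(I,H)$ consists of $H$, the forced outer facts, and the allowed
outer facts of $I$.
\end{definition}

Forcing is the familiar rule for maintaining a transitive closure under
insertions \cite{DST}. The next three lemmata, proved in the appendix, show that
an outcome is determined by its anchored facts, and that these can be chosen
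independently at each element outside $N$.

\begin{lemma}[Shape]\label{lem:shape}
If $J$ is an outcome of $I$ and $H$ is the set of its anchored facts, then
$J=\ext(I,H)$.
\end{lemma}

\begin{lemma}[Restriction]\label{lem:restrict}
If $J$ is an outcome of $I$ and $N\subseteq Y\subseteq\Delta$, then $J|_Y$ is an
outcome of $I|_Y$.
\end{lemma}

\begin{lemma}[Gluing]\label{lem:glue}
Let $I$ be a model and $M_0$ an outcome of $I|_N$. For each $x\notin N$, let
$L_x\subseteq I$ be a model over $N\cup\{x\}$ with the same anchored facts as
$I|_{N\cup\{x\}}$, and let $M_x$ be an outcome of $L_x$ with $M_x|_N=M_0$. Let
$H$ consist of $M_0$ and the anchored facts of all $M_x$. Then $\ext(I,H)$ is an
outcome of $I$, and it contains every $M_x$.
\end{lemma}

In Lemma~\ref{lem:glue}, $L_x$ may omit loops $R(x,x)$ of $I$. We need this
freedom because $\neg\exists R.\Self$ is not available for non-simple $R$.

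\begin{remark}
For role boxes without inverses and assertions, Lemma~\ref{lem:restrict}
characterises associativity. Let $uwv\der R$, with $R$ a role name and $w$
non-empty. Take a path of distinct elements labelled $uwv$, whose $w$-part leads
from $a$ to $b$. Let $I$ be the closure of that part, let $\theta$ insert the
other edges, and let $Y$ omit the elements strictly between $a$ and $b$. Then
$\cl(I\cup\theta^+)$ is an outcome. If its restriction to $Y$ is an outcome of
$I|_Y$, Lemma~\ref{lem:basic}(b) gives $uDv\der R$ for some $D(a,b)\in I$, and so
$w\der D$.
\end{remark}

We now prepare the translation of an existential concept $\Phi$. Only the roles
of $\RB$ and $\Phi$ are considered. The constructors $\sqcap$, $\exists$ and
$\theta$ distribute over $\sqcup$, so we guess one side of every disjunction
that contains a substitution. We also guess which individuals of the
substitutions are equal, and record the guess in a conjunct of $\Phi$. We may
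then treat these individuals as a set $N$ of distinct elements. If there are
none, we add one.

The \emph{states} are $0$ and the occurrences of substitutions in $\Phi$. For a
state $t\ne0$, let $\theta_t$ be its substitution, and let $p(t)$ be the nearest
occurrence that has $t$ in its scope, or $0$ if there is none. A \emph{run} is a
family $(I_t)$ of models in which each $I_t$, $t\neq 0$, is an outcome of
$I_{p(t)}$ under $\theta_t$. To evaluate $\Phi$ \emph{along} a run, we always use
$I_t$ as the outcome for $\theta_t$. In an existential concept each occurrence of
a substitution has to be satisfied at only one element. By induction, therefore,
$x\in\Phi^{I_0}$ iff $\Phi$ holds at $x$ along some run that starts in $I_0$.

We guess a run $\kappa=(\kappa_t)$ over the domain $N$, ignoring concept names.
A \emph{history} is a run $\tau=(\tau_t)$ over $N\cup\{*\}$, again without
concept names, such that $\tau_t|_N=\kappa_t$ for all $t$. Let $\Theta$ be the
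set of histories. The \emph{kinds} are the members of $N\cup\Theta$. Put
$X_a=o_a$ for $a\in N$, and take a fresh concept name $X_\tau$ for each history.
An element has kind $\alpha$ if it satisfies $X_\alpha$.

Let $\RB'$ extend $\RB$ by an axiom $R'\sqsubseteq R$, with $R'$ fresh, for each
role name $R$. These roles are simple, and $\RB'$ is still associative. The
concept $\Gamma$ states, by means of $\forall U$, that
\begin{itemize}
\item every element has exactly one kind;
\item $a\in N$ satisfies $\exists R.o_b$ iff $R(a,b)\in\kappa_0$, for all $R$ and
$b\in N$;
\item an element of kind $\tau$ satisfies $\exists R.o_b$ iff $R(*,b)\in\tau_0$,
for all $R$ and $b\in N$;
\item an element of kind $\tau$ satisfies $\exists R'.\Self$ whenever
$R(*,*)\in\tau_0$.
\end{itemize}

A run $(I_t)$ \emph{fits} an assignment of kinds if, for all $t$, we have
$I_t|_N=\kappa_t$ and, for each $x$ of kind $\tau\in\Theta$, the anchored facts
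of $I_t$ on $N\cup\{x\}$ are those of $\tau_t$, with $x$ in place of $*$. In such
a run, whether an outer fact $R(x,y)$ is forced or allowed by the anchored facts
of $I_t$ depends only on $t$, $R$ and the kinds $\alpha,\beta$ of $x,y$.

We define a \emph{status} $s_t(R,\alpha,\beta)\in\{\mathsf{yes},\mathsf{no},\mathsf{old}\}$.
If $\alpha$ or $\beta$ is in $N$, the status is $\mathsf{yes}$ or $\mathsf{no}$
according to whether the fact is present at state $t$ of $\kappa$ or of the
history concerned. For $\alpha,\beta\in\Theta$ we put
$s_0(R,\alpha,\beta)=\mathsf{old}$ and, for $t\ne0$,
\[
s_t(R,\alpha,\beta)=
\begin{cases}
\mathsf{yes}&\text{if the fact is forced at $t$,}\\
s_{p(t)}(R,\alpha,\beta)&\text{if it is allowed but not forced at $t$,}\\
\mathsf{no}&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:shape} and induction on states, a fitting run satisfies
\begin{equation}\label{eq:status}
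R(x,y)\in I_t\iff s_t(R,\alpha,\beta)=\mathsf{yes},\text{ or }
s_t(R,\alpha,\beta)=\mathsf{old}\text{ and }R(x,y)\in I_0 .
\end{equation}

The following rules define the translation $C^t$ of a subconcept $C$ that is
evaluated in state $t$.
\begin{description}
\item[1] $\bot^t=\bot$, $o^t=o$ and $c^0=c$. For $t\ne0$, $c^t$ is
$c^{p(t)}\sqcup o_i$ if $\theta_t=[c:=c+i]$, it is $c^{p(t)}\sqcap\neg o_i$ if
$\theta_t=[c:=c-i]$, and it is $c^{p(t)}$ otherwise.
\item[2] The translation commutes with $\neg$, $\sqcap$, $\sqcup$ and $\exists U$.
\item[3] $(C\theta_t)^{p(t)}=C^t$.
\end{description}
In the remaining rules, $Y_\alpha$ and $O_\alpha$ are the sets of kinds $\beta$
for which the role concerned has status $\mathsf{yes}$, respectively
$\mathsf{old}$, from $\alpha$ to $\beta$ at $t$. For a set $Z$ of kinds, $X_Z$ is
the disjunction of the $X_\beta$ with $\beta\in Z$.
\begin{description}
\item[4] $(\exists R.C)^t=\bigsqcup_\alpha\Bigl(X_\alpha\sqcap
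\bigl(\exists U.(X_{Y_\alpha}\sqcap C^t)\sqcup\exists R.(X_{O_\alpha}\sqcap C^t)\bigr)\Bigr)$.
\item[5] $(\exists S.\Self)^t=X_{\{\alpha\mid\alpha\in Y_\alpha\}}\sqcup
\bigl(X_{\{\alpha\mid\alpha\in O_\alpha\}}\sqcap\exists S.\Self\bigr)$.
\end{description}
For counting, let $N_\alpha=Y_\alpha\cap N$ if $\alpha\in N$, and
$N_\alpha=\emptyset$ otherwise. Let
$Z_\alpha=(Y_\alpha\cup O_\alpha)\setminus N_\alpha$. A lower bound that is not
positive is read as $\top$.
\begin{description}
\item[6] $(\ge n\;S\;C)^t$ is
\[
\bigsqcup_\alpha\ \bigsqcup_{W\subseteq N_\alpha}\Bigl(X_\alpha\sqcap
\bigsqcap_{b\in W}\exists U.(o_b\sqcap C^t)\sqcap
\bigl(\ge(n-|W|)\;S\;(X_{Z_\alpha}\sqcap C^t)\bigr)\Bigr).
\]
\end{description}

\begin{lemma}\label{lem:translation}
$\Phi$ is satisfiable w.r.t.\ $\RB$ over a domain $\Delta$ iff, for some $\kappa$,
the $\SROIQ$ concept $\Gamma\sqcap\Phi^0$ is satisfiable w.r.t.\ $\RB'$ over
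$\Delta$.
\end{lemma}
\begin{proof}
Suppose that a run fits the kinds. We claim that the value of $C^t$ in $I_0$ is
the value of $C$ at state $t$ along the run. Rules 1--3 are immediate, and rules
4 and 5 restate (\ref{eq:status}). For rule 6, Lemma~\ref{lem:basic}(b) shows
that a simple fact of $I_t$ with an end outside $N$ is already in $I_0$. So the
$S$-successors in $I_t$ of an element of kind $\alpha$ fall into two disjoint
groups: the members of $N_\alpha$, and its $S$-successors in $I_0$ with a kind in
$Z_\alpha$. The claim follows.

Let $\Phi$ hold at some element along a run $(I_t)$. By
Lemma~\ref{lem:restrict}, $\kappa=(I_t|_N)$ is a run, and
$(I_t|_{N\cup\{x\}})$ is a history for each $x\notin N$. Give $x$ this history as
its kind, and interpret $R'$ like $R$. Then $\Gamma$ holds and the run fits, so
$\Gamma\sqcap\Phi^0$ is satisfied.

Conversely, take a model of $\RB'$ that satisfies $\Gamma\sqcap\Phi^0$, and obtain
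$I_0$ by forgetting the roles $R'$. For $x\notin N$, let $\tau^x$ be the kind of
$x$, with $*$ renamed to $x$. We build a fitting run with
$\tau^x_t\subseteq I_t$ for all $x$ and $t$. At state $0$ these requirements
follow from $\Gamma$. Given $I_{p(t)}$, Lemma~\ref{lem:glue} with $M_0=\kappa_t$,
$L_x=\tau^x_{p(t)}$ and $M_x=\tau^x_t$ provides $I_t$. By the claim, $\Phi$ holds
at some element along this run.
\end{proof}

It remains to decide concepts without substitutions.

\begin{lemma}\label{lem:static}
Satisfiability and finite satisfiability of $\SROIQ$ concepts w.r.t.\ associative
role boxes are in \textsc{NExpTime}.
\end{lemma}

This is also proved in the appendix. We can now prove Theorem~\ref{thm:main}.

\medskip
\begin{proof}
A history is described by polynomially many bits. We can therefore check
$\kappa$, and compute $\Theta$ and all statuses, in exponential time by
exhaustive search. Each rule multiplies the size by at most an exponential
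factor, and rules are nested to linear depth. Hence $\Gamma\sqcap\Phi^0$ has
exponential size. Lemmata~\ref{lem:translation} and~\ref{lem:static} give the
upper bound. The lower bound is proved at the end of the appendix.
\end{proof}

\section{Undecidability without the two restrictions}\label{sec:undec}

A \emph{domino system} $\mathcal D$ is a finite set of tiles with a horizontal
and a vertical compatibility relation. The systems that tile some finite torus
are recursively inseparable from those that do not tile $\mathbb N^2$ (Gurevich
and Koryakov; see \cite[Sect.~3.1]{BGG}).

Let $G$ be a concept name and $h,v$ role names. Let $\Tile$ be a concept stating
that $G$ is non-empty, that each element of $G$ carries exactly one tile and has
an $h$-successor and a $v$-successor, and that all these successors are in $G$
and carry compatible tiles. Suppose that an interpretation satisfies $\Tile$ and
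\begin{equation}\label{eq:commute}
\text{every $hv$-successor of an element $x\in G$ is a $vh$-successor of $x$.}
\end{equation}
Then a path labelled $h^kv^k$ in $G$ can be completed, one square at a time, to a
homomorphic image of a $k\times k$ grid. By K\"onig's lemma, $\mathcal D$ tiles
$\mathbb N^2$. To prove both satisfiability problems undecidable, it thus
suffices to give a concept that enforces $\Tile$ and (\ref{eq:commute}), and that
has a finite model whenever $\mathcal D$ tiles a torus.

\begin{theorem}\label{thm:undec}
Let $\RB_0$ be the regular role box
\[
\{\,v^-h^-v\,h\sqsubseteq Q,\qquad V^-Q\,Q\,V\sqsubseteq T\,\}.
\]
Satisfiability and finite satisfiability w.r.t.\ $\RB_0$ are undecidable for
existential concepts that have no number restrictions and a single substitution,
which deletes one edge.
\end{theorem}
\begin{proof}
Consider
\[
\Tile\sqcap\bigl(\forall U.(\exists V.o_i\sqcap\forall Q.\bot)\bigr)[T:=T-(i,i)].
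\]
Let $I$ satisfy this concept by means of an outcome $J$, which has no $Q$-edges.
Suppose that $Q(y,z)\in I$ with $y\ne z$. The set $J\cup\{Q(y,z)\}$ contains no
path labelled $QQ$. It is therefore a model without $T(i,i)$, and it is closer to
$I$ than $J$ is. This is impossible, so all $Q$-edges of $I$ are loops. Now let
$y$ be an $hv$-successor of $x\in G$, and choose a $vh$-successor $z$ of $x$. The
first axiom gives $Q(y,z)\in I$. Hence $y=z$, and (\ref{eq:commute}) holds.

Conversely, let $I$ be a tiled torus with $G=\Delta$, and let $i$ be any element.
Interpret $Q$ as the identity, $V$ as $\Delta\times\{i\}$ and $T$ as $\{(i,i)\}$.
This is a model of $\RB_0$. Its $V$-edges alone form a model without $T(i,i)$. By
Lemma~\ref{lem:basic}(a), some outcome $J\subseteq I$ keeps all $V$-edges. This
$J$ has no $Q$-edge, since any $Q(x,x)$ would imply $T(i,i)$.
\end{proof}

We turn to arbitrary concepts. A negated substitution quantifies over all
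outcomes. We use it like a propositional quantifier, which is a known source of
undecidability in modal logic \cite{Fine}. A chain axiom $w\sqsubseteq R$ is
\emph{vacuous} if no model of $\RB$ has a path labelled $w$.

\begin{theorem}\label{thm:full}
Fix a role box $\RB$. Satisfiability of arbitrary $\SROIQ^\sigma$ concepts
w.r.t.\ $\RB$ is decidable iff every chain axiom of $\RB$ is vacuous. The same
holds for finite satisfiability.
\end{theorem}
\begin{proof}
Suppose that all chain axioms are vacuous, and let $I$ satisfy the other axioms.
Then $\cl(I)$ has the same simple facts as $I$ and is a model of $\RB$. So $I$
has no path that matches the left side of a chain axiom. We may therefore drop
the chain axioms without changing the models. Each remaining axiom concerns one
pair of elements. An outcome of $I$ is thus obtained by replacing $I|_N$ by one
of its outcomes, where $N$ consists of the individuals of $\theta$. There are
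finitely many possibilities for the equalities and the relevant facts on $N$, and
each is described by a concept. In each case, each outcome is produced by a
sequence of substitutions in the sense of \cite{BES}, which the translation given
there eliminates. Working from the innermost substitution outwards, we obtain an
equivalent $\SROIQ$ concept, and Lemma~\ref{lem:static} applies.

Now let $A_1\dots A_k\sqsubseteq R$, with $k\ge2$, be an axiom that is not
vacuous. Choose $h,v$ outside $\RB$ and let $\theta=[R:=R-(i,j)]$. By minimality,
no outcome changes $h$ or $v$. Put $X=\exists A_1^-.o_i$, $E_{k+1}=o_j$, and
$E_m=\exists A_m.(\neg G\sqcap\neg o_i\sqcap E_{m+1})$ for $2\le m\le k$. Consider
\begin{align*}
&\Tile\sqcap\forall U.\bigl(G\Rightarrow(\neg o_i\sqcap X\sqcap E_2)\bigr)\\
&\quad\sqcap\neg\Bigl(\bigl(\exists U.(G\sqcap\exists h.\exists v.X\sqcap\neg\exists v.\exists h.X)\bigr)\theta\Bigr).
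\end{align*}
Let $I$ satisfy it, and let $z\in G$. Let $F$ consist of the required loops, the
edge $A_1(i,z)$ and, for each $y\in G\setminus\{z\}$, a path from $y$ to $j$ that
witnesses $E_2$. No edge of $F$ leaves $\{i,z\}$, and $j\notin\{i,z\}$. So
$\cl(F)\subseteq I$ is a $\theta$-model. By Lemma~\ref{lem:basic}(a), some outcome
$J$ contains $F$. It has no edge $A_1(i,y)$ with $y\in G\setminus\{z\}$, as that
would imply $R(i,j)$. Thus $X^J\cap G=\{z\}$. By the last conjunct, each $x\in G$
that has $z$ as an $hv$-successor has it as a $vh$-successor. This proves
(\ref{eq:commute}).

Conversely, let $G$ be a tiled torus. Add new elements $i$ and $j$. For each
$x\in G$, add a path labelled $A_1\dots A_k$ from $i$ to $j$, whose second element
is $x$ and whose other inner elements are new. Add the required loops and take
the closure. Apart from $h$ and $v$, this structure maps homomorphically into any
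model with a path labelled $A_1\dots A_k$. Such a model exists, so the structure
satisfies the negative assertions. The first two conjuncts hold by construction,
and the third holds because $h$ and $v$ commute.
\end{proof}

\section{Regular role boxes}\label{sec:regular}

Theorem~\ref{thm:undec} excludes an exact procedure for all of $\SROIQ$. We can,
however, give names to the subchains that lack them. Kazakov \cite{Kazakov10}
adds roles in a similar way to obtain stratified role boxes. Our construction
uses the ordered syntactic semigroup of the languages $\{w\mid w\der R\}$.

\begin{theorem}\label{thm:completion}
For every regular role box $\RB$ one can compute an associative role box
$\widehat\RB\supseteq\RB$, with fresh role names, such that:
\begin{enumerate}
\item[(a)] simple roles remain simple, and the models of $\RB$ are exactly the
reducts of the models of $\widehat\RB$;
\item[(b)] an existential concept without the fresh names that is (finitely)
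satisfiable w.r.t.\ $\RB$ is (finitely) satisfiable w.r.t.\ $\widehat\RB$.
\end{enumerate}
Hence validity w.r.t.\ $\widehat\RB$ is a decidable sufficient condition for the
validity of a loop-free triple w.r.t.\ $\RB$.
\end{theorem}
\begin{proof}
For non-empty words over the roles of $\RB$, write $u\preceq w$ if $pwq\der R$
implies $puq\der R$ for all words $p,q$ and all roles $R$. This preorder is
compatible with concatenation and inversion. For a role $R$ we have $u\preceq R$
iff $u\der R$. Two words that act alike on deterministic automata for all the
languages $\{w\mid w\der R\}$ are equivalent. So there are finitely many classes
$[u]$, and their product and order are computable. We use the classes as new role
names and add to $\RB$ the axioms
\[
[u][w]\sqsubseteq[uw],\qquad[u]^-\sqsubseteq[u^-],\qquad
[u]\sqsubseteq[w]\ \text{ if }u\preceq w,
\]
together with $R\sqsubseteq[R]$ and $[R]\sqsubseteq R$ for each old role name $R$.

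Map an old role $R$ to $[R]$, the role $[u]$ to itself, and $[u]^-$ to $[u^-]$.
Extend this map multiplicatively to a map $g$ on words. In $\widehat\RB$, a word
$w$ derives a role $A$ iff $g(w)\preceq g(A)$. Indeed, every axiom and its inverse
respect this inequality. Conversely, every role and its image under $g$ derive
each other, so $w\der g(w)\der g(A)\der A$. It follows that $g(w)$ can serve as $D$
in Definition~\ref{def:assoc}. Moreover, if $|w|\ge2$ then $g(w)$ is the class of
an old word of length at least two. So $w$ derives no role that was simple.

A model of $\RB$ expands to a model of $\widehat\RB$: interpret $[w]$ as the set of
pairs joined by a path with a label $u\preceq w$. This proves (a).

For (b), let $\widehat I$ be any model of $\widehat\RB$, let $I$ be its reduct, and
let $J$ be an outcome of $I$ under $\theta$. Expand $J$ to a model $K$ of
$\widehat\RB$. By Lemma~\ref{lem:basic}(a), $\widehat I$ has an outcome $\widehat J$
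with $\widehat I\triangle\widehat J\subseteq\widehat I\triangle K$. The reduct of
$\widehat J$ is a $\theta$-model satisfying (\ref{eq:between}), so it is $J$. By
induction, $\Phi^I\subseteq\Phi^{\widehat I}$ for all existential $\Phi$.
\end{proof}

The role box $\widehat\RB$ need not be regular, which Theorem~\ref{thm:main} does
not require. The converse of (b) fails for $\RB_0$, by Theorems~\ref{thm:main}
and~\ref{thm:undec}.

\section{Example}\label{sec:example}

We return to the valve $i$ and the car $j$, with $\RB=\{PP\sqsubseteq P\}$,
$\theta=[P:=P-(i,j)]$ and $N=\{i,j\}$. Let $I$ be any strict partial order that
contains $P(i,j)$.

If an element $x$ is not between $i$ and $j$, then $I|_{N\cup\{x\}}$ has one
outcome, which deletes only $P(i,j)$. If $x$ is between them, there are two
histories. In the first, $\alpha$, the element leaves with the valve and keeps
only $P(i,x)$. In the second, $\beta$, it stays in the car and keeps only $P(x,j)$.
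By Lemmata~\ref{lem:shape}--\ref{lem:glue}, if $m$ elements lie between $i$ and $j$
then $I$ has exactly $2^m$ outcomes, however these elements are ordered.

No new fact is forced. An outer fact $P(x,y)\in I$ fails to be allowed exactly
when $x$ has kind $\alpha$ and $y$ has kind $\beta$. Each outcome therefore removes
the edges that lead from $o_i\sqcup X_\alpha$ to $o_j\sqcup X_\beta$. At an element
of kind $\alpha$, the translation of $\exists P.\mathit{Engine}$ by rule 4 has the
same value in $I$ as
\[
\exists P.(\mathit{Engine}\sqcap\neg o_j\sqcap\neg X_\beta).
\]
The choice of an outcome has become the choice of the concept names $X_\alpha$ and
$X_\beta$, which a satisfiability test makes for us.

\section{Conclusion}\label{sec:conclusion}

Loop-free programs whose updates maintain the role axioms by minimal change can
be verified exactly over associative role boxes, and hence over $\SHOIQ$. Over the
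regular role boxes of $\SROIQ$ exact verification is undecidable, but an
associative extension provides a sound test. Loops with given invariants reduce to
loop-free triples in the usual way.

We have classified all role boxes for arbitrary concepts, but not for existential
ones. Associativity is sufficient there, and we do not claim that it is necessary.
The role box $\{LP\sqsubseteq L\}$ is a natural next case: inserting one $L$-edge
can propagate along $P$-paths of unbounded length, so the decomposition into
single elements fails.

\newpage
\section*{Appendix}

Let $\RB$ be associative. We use associativity in the following form. Suppose that
a path derives $R(x,y)$, that is, it leads from $x$ to $y$ and its label derives
$R$. Then any non-empty segment can be \emph{contracted} to one edge, in such a way
that the new path still derives $R(x,y)$. The new edge belongs to every closed set
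that contains the segment.

We begin with two observations. Call a set $H$ of anchored facts \emph{coherent}
if, for each $x\in\Delta$, the set $H|_{N\cup\{x\}}$ consists of the anchored facts
of some closed set over $N\cup\{x\}$.

\begin{lemma}\label{lem:factor}
Let $J$ be an outcome of $I$, and let $R(x,y)\in J\setminus I$ with $y\notin N$.
There are $b\in N$, $A(x,b)\in J$ and $B(b,y)\in I\cap J$ with $AB\der R$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(b), a path in $(I\cap J)\cup\theta^+$ derives the fact. It
uses an edge of $\theta^+$, because $I$ is closed. Let $b$ be the end of the last
such edge. Contract the segment up to $b$ and the segment after $b$. The latter is
non-empty because $y\notin N$.
\end{proof}

\begin{lemma}\label{lem:closed}
If $I$ is closed and $H$ is coherent, then $\ext(I,H)$ is closed, and its simple
outer facts are in $I$.
\end{lemma}
\begin{proof}
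The second assertion holds because a forced fact is never simple.

Consider a path of allowed edges that starts at $a\in N$ with an edge of $H$ and
derives $R(a,y)$. We claim that $R(a,y)\in H$. For length one this is coherence.
For a longer path, contract the first two edges. The new edge is in $H$ because the
second edge is allowed. Every fact of $H$ is allowed, by coherence, since the
condition involves at most one element outside $N$. So the claim follows by
induction.

The claim implies that the set of allowed facts is closed: put $A(a,x)\in H$ in
front of a path of allowed edges that derives $R(x,y)$, and argue likewise for the
inverse path. In particular, forced facts are allowed, and so are all facts of
$\ext(I,H)$.

Now let a path in $\ext(I,H)$ derive $R(x,y)$. If $x\in N$ or $y\in N$, the claim
gives $R(x,y)\in H$. Otherwise, replace each forced outer edge by two edges of $H$
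that force it. If the resulting path visits some $a\in N$, contract the segments
before and after this visit. Both new edges are in $H$ by the claim, so $R(x,y)$ is
forced. If the path does not visit $N$, all its edges are allowed facts of $I$, and
so is $R(x,y)$.
\end{proof}

We now prove Lemma~\ref{lem:shape} (Shape).

\medskip
\begin{proof}
Since $J$ is closed, $H$ is coherent, all facts of $J$ are allowed, and all forced
facts are in $J$. By Lemma~\ref{lem:factor}, every outer fact of $J\setminus I$ is
forced. Hence $J\subseteq\ext(I,H)\subseteq I\cup J$. By Lemma~\ref{lem:closed},
$\ext(I,H)$ is closed. Its anchored facts are those of $J$, and its simple outer
facts are in $I$. So it satisfies the negative assertions and is a $\theta$-model.
By (\ref{eq:between}) it equals $J$.
\end{proof}

Next comes Lemma~\ref{lem:restrict} (Restriction).

\medskip
\begin{proof}
Clearly $J|_Y$ is a $\theta$-model over $Y$. Let $K_0$ be a $\theta$-model over $Y$
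with $(I\cap J)|_Y\subseteq K_0\subseteq(I\cup J)|_Y$, and put
$K=\cl((I\cap J)\cup K_0)$.

First, $K|_Y=K_0$. Indeed, take a path in $(I\cap J)\cup K_0$ between elements of
$Y$, and cut it at every visit to $Y$. Each piece is an edge of $K_0$ or a path in
the closed set $I\cap J$. It therefore contracts to an edge of $K_0$, and $K_0$ is
closed.

Second, $K\subseteq I\cup J$. A path without edges of $K_0$ derives only facts of
$I\cap J$. In any other path, contract the segment from the first to the last edge
of $K_0$. The new edge is in $K|_Y=K_0$, hence in $I$ or in $J$. All other edges are
in $I\cap J$. The whole path now lies in $I$ or in $J$, and so does the derived fact.

Finally, the simple facts of $K$ with an end outside $Y$ are in $I\cap J$. Thus $K$
satisfies the negative assertions and is a $\theta$-model. By (\ref{eq:between}) we
get $K=J$, and so $K_0=J|_Y$.
\end{proof}

We continue with Lemma~\ref{lem:glue} (Gluing).

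\medskip
\begin{proof}
Put $J=\ext(I,H)$. The set $H$ is coherent, so $J$ is closed by
Lemma~\ref{lem:closed}. By Lemma~\ref{lem:shape}, a loop at $x$ in $M_x$ is either
forced, or allowed and in $L_x\subseteq I$. Hence $M_x\subseteq J$, and $J$ contains
the required loops. On a pair with an end in $N$, the set $J$ agrees with $M_0$ or
with some $M_x$. Its simple outer facts are in $I$. Thus $J$ is a $\theta$-model.

Let $K$ be a $\theta$-model satisfying (\ref{eq:between}). We first show that its
anchored facts are those of $H$. We have $K|_N=M_0$, because $M_0$ is an outcome of
$I|_N$. Let $x\notin N$. Lemma~\ref{lem:basic}(b) gives
$M_x=\cl((L_x\cap M_x)\cup\theta^+)\subseteq K$. Let $K'\subseteq K$ be the closure
of $M_x$ together with the anchored facts of $K|_{N\cup\{x\}}$. It is a
$\theta$-model over $N\cup\{x\}$, and its anchored facts lie in $L_x\cup M_x$.

We check that a loop $R(x,x)\in K'$ also lies in $L_x\cup M_x$. If the path that
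derives it from the generators of $K'$ stays at $x$, the loop is in $M_x$. Otherwise
contraction gives $a\in N$ and $A(x,a),B(a,x)\in K'$ with $AB\der R$. If both edges
are in $L_x$, so is the loop. If not, we may assume that
$B(a,x)\in M_x\setminus L_x$, inverting the path if necessary.
Lemma~\ref{lem:factor} gives $b\in N$, $D(a,b)\in M_x$ and $E(b,x)\in L_x\cap M_x$
with $DE\der B$. In the path labelled $ADE$, contract the first two edges to
$F(x,b)\in K'$. This edge is anchored, so it lies in $L_x$ or in $M_x$. As $E(b,x)$
lies in both, $R(x,x)$ lies in one of them.

Thus $M_x\subseteq K'\subseteq L_x\cup M_x$, and $K'=M_x$ because $M_x$ is an
outcome. This shows that the anchored facts of $K$ are those of $H$.

Since $K$ is closed, it contains all forced facts, and all its facts are allowed.
The outer facts of $J$ that are not forced lie in $I\cap J\subseteq K$, so
$J\subseteq K$. A fact of $K\setminus J$ would be an allowed outer fact of $I$, and
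would then belong to $J$. Hence $K=J$.
\end{proof}

For Lemma~\ref{lem:static} we adapt the usual elimination of chain axioms by
automata \cite{HS,Kazakov08}. By associativity, the roles themselves can serve as
states.

\medskip
\begin{proof}
We translate in polynomial time into two-variable logic with counting. Its
satisfiability and finite satisfiability problems are in \textsc{NExpTime}, with
numbers in binary \cite{PH}. For this proof, take $\forall R$ as primitive instead
of $\exists R$. The sentence contains the role assertions and the inclusion axioms
with $|w|=1$, and it says that nominals are singletons. It has a unary predicate
$P_C$ for each subconcept $C$, and says that the predicate of the input concept is
non-empty. Each $P_C$ is defined from the predicates of the immediate subconcepts by
the standard translation, except when $C=\forall R.D$ for a role $R$. In that case we
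take a predicate $Q_{C,A}$ for each role $A$, and the universal closures of
\begin{align*}
\neg P_C(x)&\to\exists y\,(R(x,y)\wedge\neg P_D(y)),\\
P_C(x)\wedge B(x,y)&\to Q_{C,A}(y)&&\text{if }B\der A,\\
Q_{C,A}(x)\wedge B(x,y)&\to Q_{C,A'}(y)&&\text{if }AB\der A',\\
Q_{C,R}(x)&\to P_D(x).
\end{align*}
The side conditions are instances of the word problem for context-free grammars.

A model of the concept gives a model of the sentence, in which $Q_{C,A}$ is the set
of $A$-successors of elements of $C$. Conversely, take a model $F$ of the sentence
and pass to $\cl(F)$. The simple facts do not change, so this is a model of $\RB$.
Suppose that $P_C(x)$ holds and that a path in $F$ derives $A(x,y)$. Then
$Q_{C,A}(y)$ holds, by induction on the length of the path, applying associativity to
all of it but the last edge. It follows by induction on $C$ that $P_C$ is the
valuation of $C$ in $\cl(F)$.
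\end{proof}

Finally we prove the lower bound of Theorem~\ref{thm:main}. Enforcing a torus by
counters, functionality and a nominal follows \cite{Tobies,Kazakov08}. The new step
is to compare counters of exponential length by deleting edges.

\medskip
\begin{proof}
There is a domino system for which the following problem is \textsc{N2ExpTime}-hard
(\cite[Sect.~6.1]{BGG}, as used in \cite{Kazakov08}). Given tiles
$d_0,\dots,d_{n-1}$, with $n\geq 1$, and $M=2^{2^n}$, is there a tiling of the torus
$\mathbb Z_M^2$ that puts $d_k$ at $(k,0)$ for all $k<n$?

We use disjoint concept names $\mathit{Cell}$ and $\mathit{Bit}$, and call their
elements \emph{ordinary}. Each ordinary element has exactly one \emph{colour}
$\gamma\in\mathbb Z_4^2$. It is \emph{black} if $\gamma_1+\gamma_2$ is even, and
\emph{white} otherwise. Put $S_\gamma=S$ for black colours and $S_\gamma=S^-$ for
white ones. Concept names $B_1,\dots,B_n$ give each element an \emph{address} below
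$2^n$. Let $e_1=(1,0)$ and $e_2=(0,1)$. The \emph{directions} are $\pm e_1$ and
$\pm e_2$.

The initial condition $C_0$ states these conventions and the following requirements.
All are expressible in polynomial size, with the usual axioms for incrementing an
address.
\begin{enumerate}
\item For each direction $\delta$, a cell of colour $\gamma$ has exactly one
$S_\gamma$-successor that is a cell of colour $\gamma+\delta$, its
\emph{$\delta$-neighbour}. Since $S_{\gamma+\delta}=S_\gamma^-$, the neighbour maps
for $\delta$ and $-\delta$ are mutually inverse.
\item A cell of colour $\gamma$ has an $S_\gamma^-$-successor, and all such
successors are bits of colour $\gamma$ and address $0$. A bit of colour $\gamma$ and
address $k<2^n-1$ has an $S_\gamma^-$-successor, and all such successors are bits of
colour $\gamma$ and address $k+1$. Every cell thus starts at least one \emph{string}
of $2^n$ bits.
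\item Along a string, concept names $F_1,F_2,F_1',F_2'$ spell four numbers below $M$,
least significant digit first. By means of two carry names, $F_r'=F_r+1$ modulo $M$
for $r=1,2$. We call $(F_1,F_2)$ the \emph{coordinates} of the string.
\item A string that starts at a cell other than the nominal $o$ does not have
coordinates $(0,0)$. For this, a further name is required at its first bit, is passed
on from every bit that satisfies $\neg F_1\sqcap\neg F_2$, and implies
$F_1\sqcup F_2$ at the last bit.
\item The nominal $o$ is a cell. Each cell carries one tile, neighbours carry
compatible tiles, and the first $n$ cells from $o$ in direction $e_1$ carry
$d_0,\dots,d_{n-1}$.
\end{enumerate}

Let $\ell_1,\dots,\ell_{2n}$ list the literals $B_1,\neg B_1,\dots,B_n,\neg B_n$. For
$1\le t\le2n$ let $\theta_t=[T:=T-(i_t,j_t)]$, with fresh individuals. The condition
$C_t$ says that every bit $b$ differs from $i_t$ and $j_t$, that $T(i_t,b)$ holds iff
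$b$ satisfies $\ell_t$, that $T(b,j_t)$ holds iff $b$ does not satisfy $\ell_t$, and
that neither $T(b,i_t)$ nor $T(j_t,b)$ holds.

The last condition $C_{2n}$ also compares each black bit $b$, of colour $\gamma$, with
each of its $T$-successors $b'$ that is a bit of colour $\gamma+\delta$, for a
direction $\delta$. If $\delta=e_r$, then $b'$ satisfies $F_r$ iff $b$ satisfies
$F_r'$. If $\delta=-e_r$, then $b'$ satisfies $F_r'$ iff $b$ satisfies $F_r$. In both
cases $b$ and $b'$ agree on $F_{3-r}$. Let $\Phi$ be the concept (\ref{eq:branch})
formed from these conditions and substitutions.

\smallskip
Suppose that $\Phi$ holds along a run $I_0,\dots,I_{2n}$. Let $g$ be a black cell of
$I_0$ and $g'$ its $\delta$-neighbour. Let $b$ and $b'$ be bits of equal address in
strings of $g$ and $g'$. An $S$-path leads from $b$ through $g$ and $g'$ to $b'$, so
$T(b,b')\in I_0$. By $C_t$, the two bits have the same $T$-edges to and from $i_t$
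and $j_t$ in $I_t$. Thus, for $N=\{i_t,j_t\}$, the outer fact $T(b,b')$ is allowed by
the anchored facts of $I_t$. By Lemma~\ref{lem:shape}, it survives every step.

The comparison now shows that the coordinates of any string of $g'$ are those of any
string of $g$, plus $\delta$. Each cell therefore has well-defined coordinates, and
passing to the $\delta$-neighbour adds $\delta$. In particular all coordinates occur.
Two cells with equal coordinates are taken by the same sequence of neighbour maps to
coordinates $(0,0)$, and hence to $o$. These maps are injective, so the two cells are
equal. The cells thus form the torus $\mathbb Z_M^2$, with $o$ at the origin, and
they carry the required tiling.

\smallskip
Conversely, suppose that the tiling exists. Take $\mathbb Z_M^2$ as the set of cells,
with colours given by the coordinates modulo $4$ and with address $0$. Give each cell
one string, which spells its coordinates, and let $S$ contain just the edges required
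by items 1 and 2. Add distinct new elements $i_t,j_t$, with $T(i_t,x)$ and $T(x,j_t)$
for all $t$ and all ordinary $x$. The closure $I_0$ of this finite structure satisfies
$C_0$.

Let $W_t$ consist of $i_t$ and the ordinary elements that satisfy $\ell_t$. Let $W_t'$
consist of $j_t$ and the other ordinary elements. Obtain $I_t$ from $I_{t-1}$ by
deleting all $S$-edges and $T$-edges from $W_t$ to $W_t'$. The middle element of a
path labelled $TT$ is ordinary, so it lies in $W_t\cup W_t'$. Hence $T$ remains
transitive, and $I_t$ is a $\theta_t$-model. The earlier steps deleted no edge at $i_t$
or $j_t$. In $I_t$, therefore, $i_t$ has a $T$-edge to every ordinary element of $W_t$,
and every ordinary element of $W_t'$ has a $T$-edge to $j_t$. Restoring any deleted
edge would imply $T(i_t,j_t)$. So $I_t$ is an outcome, and its edges at $i_t$ and $j_t$
are as $C_t$ demands.

If two bits $b,b'$ have different addresses, some $\ell_t$ is true at $b$ and false at
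$b'$, so $T(b,b')\notin I_{2n}$. Every $T$-edge between bits in $I_{2n}$ thus joins
equal addresses, in the strings of a black cell and of one of its neighbours. The
comparison succeeds, and $\Phi$ has a finite model.
\end{proof}

\end{document}
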